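\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}

\title{A Direct Proof of the Optimality of Non-Restarting CUSUM Charts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lau and Gandy showed that a pair of non-restarting cumulative sum
  (CUSUM) charts with an upper boundary is optimal for monitoring
  repeated changes between two known distributions. Their proof rests
  on the theorem of Moustakides for a single change, whose proofs
  require solving an optimal stopping problem or a Bayes problem. We
  give a short proof that needs neither and quotes no optimality
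  result. Integrating the first-step equation for the average run
  length yields an inequality about one observation. Summed over time,
  it bounds the time to false alarm of any competitor, and for the
  CUSUM chart it is an equality. We also determine exactly which false
  alarm constraints admit the positive thresholds that the theorem
  asserts.
\end{abstract}

\section{Introduction}
The cumulative sum (CUSUM) chart of \citet{page} monitors a process by
accumulating evidence that its distribution has changed. Suppose, for
example, that independent observations $X_t$
($t\in\mb{N}=\{1,2,\dots\}$) are $N(-1/2,1)$ while the process is in
control and $N(1/2,1)$ while it is out of control. The chart adds up
the observations, is held at $0$ whenever it would become negative,
and signals on reaching a threshold. Usually it is then reset.

For processes that cannot be reset and may move in and out of control
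repeatedly, \citet{gandylau} proposed letting the chart run on beneath
an upper boundary $h>0$. Write $F_0$ and $F_1$ for the in-control and
out-of-control distributions, and put $\ell_t=(dF_1/dF_0)(X_t)$. The
non-restarting chart is
\begin{equation}\label{eq:chart}
  R_t=\min\{\max(R_{t-1}+\log\ell_t,0),h\},\qquad t\in\mb{N}.
\end{equation}
\begin{define}
  The lower chart $R^L_t$ and the upper chart $R^U_t$ are the solutions
  of \eqref{eq:chart} started from $0$ and from $h$ respectively.
\end{define}
\citet[Theorem 1]{laugandy} showed that these two charts minimize the
worst average delays in signalling the two states, subject to
constraints on false signals.

In this paper we prove that theorem from first principles. The
original proof is a reduction to the optimality of Page's chart under
the criterion of \citet{lorden}, and that is where the difficulty
lies. \citet{mous86} proved this optimality by bounding the delay below
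by a ratio of expectations and then solving a constrained optimal
stopping problem; see also \citet[Section 6.2]{poor}. \citet{ritov}
proved it by constructing a random change point against which the
chart is a Bayes rule. In continuous time there are direct
verifications, based on stochastic calculus and formulae for the run
length functions \citep{shiryaev,mous04,elkaroui}, whereas for general
L\'evy processes \citet{levy} go back to the method of \citet{mous86}.
We know of no earlier proof in discrete time that avoids an auxiliary
optimization problem.

The idea can be described in a few lines. Let $b(x)$ be the
out-of-control average run length of Page's chart started from
$\log x$, and let
\begin{equation*}
  G(v)=\int_0^\infty\min\{v,b(x)\}\,dx .
\end{equation*}
Take any rule whose worst delay is no larger than that of the chart,
and let $V_t$ be its expected remaining delay if the change were to
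happen just after time $t$. While the process is in control and the
rule has not signalled, each observation lowers $G(V_t)$ on average by
at least a constant $K>0$. For the chart itself it is lowered by
exactly $K$. No such rule can therefore postpone a false alarm for
longer than the chart does.

Section \ref{sec:notation} fixes notation. Section \ref{sec:single}
states the result for a single change and Section \ref{sec:main}
states the main theorem. Section \ref{sec:boundary} examines the
conditions on the upper boundary and the thresholds, and Section
\ref{sec:discussion} compares the argument with earlier ones. The
proof is in Appendices 1 and 2.

\section{Optimality}\label{sec:optimality}
This section sets up the problem of \citet{laugandy} and states the
two results to be proved.

\subsection{Notation}\label{sec:notation}
We take the $X_t$ to be the coordinates of a sequence space, with
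$\mc{F}_t=\sigma(X_1,\dots,X_t)$ and $\mc{F}_0$ trivial. Let $\mc{P}$
be the set of product measures each of whose factors is $F_0$ or
$F_1$. Write $P_j$ for the one with all factors $F_j$, and $E_j$ for
its expectation. As in \citet{laugandy}, $F_0$ and $F_1$ are mutually
absolutely continuous and $\ell_1$ has no atoms under $P_0$. Thus we
may take $0<\ell_t<\infty$, and all members of $\mc{P}$ have the same
null sets in each $\mc{F}_t$. Since $E_0\ell_t=1$, both $\{\ell_t<1\}$
and $\{\ell_t>1\}$ have positive probability.

\begin{define}
  A signal process $Z$ is a sequence of $\mc{F}_t$-measurable subsets
  $Z_t\subseteq\{0,1\}$, $t\in\mb{N}$. It signals state $j$ at time $t$
  if $j\in Z_t$, and $\tau_n^j(Z)=\inf\{t\geq n:j\in Z_t\}$.
\end{define}
The signal processes of \citet{laugandy} are those that never take the
value $\{0,1\}$. Allowing this value enlarges the class of competitors
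and accommodates the simultaneous signals that their charts give when
$h$ is large (Section \ref{sec:overlay}).

\begin{define}
  Page's charts are given by $S_0^L=S_0^U=0$ and
  \begin{equation*}
    S_t^L=\max(S_{t-1}^L+\log\ell_t,0),\qquad
    S_t^U=\max(S_{t-1}^U-\log\ell_t,0).
  \end{equation*}
  For $k>0$ let $N_k^L=\inf\{t:S_t^L\geq k\}$ and
  $N_k^U=\inf\{t:S_t^U\geq k\}$.
\end{define}
These run lengths have finite means under $P_0$ and $P_1$. Indeed,
choose $\varepsilon>0$ with $P_0(\log\ell_1>\varepsilon)>0$ and an
integer $m\geq k/\varepsilon$. A block of $m$ increments exceeding
$\varepsilon$ takes $S^L$ to $k$ or above, so $N_k^L$ is at most $m$
times a geometric variable. The case of $N_k^U$ is symmetric.

\subsection{Optimality Result for a Single Change}\label{sec:single}
\begin{define}
  For a stopping time $T$ with values in $\mb{N}\cup\{\infty\}$, let
  \begin{equation*}
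    \mbf{D}(T)=\sup_{t\geq0}\,\esssup E_1\{(T-t)^+\mid\mc{F}_t\}.
  \end{equation*}
\end{define}
This is the delay of \citet{lorden}: once we condition on $\mc{F}_t$,
it does not matter whether the first $t$ observations came from $F_0$
or $F_1$.

\begin{prop}\label{prop:single}
  Let $k>0$, $N=N_k^L$ and $d=E_1N$. If $\mbf{D}(T)\leq d$, then
  $E_0T\leq E_0N$. The inequality is strict if in addition $E_1T<d$.
\end{prop}
In particular, $E_0T\geq E_0N$ forces $\mbf{D}(T)\geq d$, which is the
lower bound of \citet{mous86}. Appendix 1 gives the new proof.

\subsection{Main Result}\label{sec:main}
\begin{define}\label{def:criteria}
  For a signal process $Z$ and $j\in\{0,1\}$, the worst average delay
  and the average run length to a false signal are
  \begin{align*}
    \mbf{C}^j(Z)&=\sup_{n\in\mb{N}}\,\max_P\,
      \esssup E_P\{\tau_n^j(Z)-n+1\mid\mc{F}_{n-1}\},\\
    B^j(Z)&=\inf_{n\in\mb{N}}\,
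      \esssup E_{1-j}\{\tau_n^j(Z)-n+1\mid\mc{F}_{n-1}\},
  \end{align*}
  where the maximum is over those $P\in\mc{P}$ under which
  $X_t\sim F_j$ for all $t\geq n$.
\end{define}
Given $c_0,c_1>0$, the problem is to
\begin{equation}\label{eq:problem}
  \text{minimize both }\mbf{C}^0(Z)\text{ and }\mbf{C}^1(Z)
  \quad\text{subject to}\quad B^0(Z)\geq c_0,\quad B^1(Z)\geq c_1 .
\end{equation}

\begin{thm}\label{thm:main}
  \textup{(i)} Suppose that $k_L,k_U>0$ satisfy
  \begin{equation}\label{eq:calibrate}
    E_0N^L_{k_L}=c_1,\qquad E_1N^U_{k_U}=c_0 .
  \end{equation}
  Then for every $h\geq\max(k_L,k_U)$, problem \eqref{eq:problem} is
  solved by the signal process $Z^*$ with
  \begin{equation*}
    1\in Z_t^*\iff R_t^L\geq k_L,\qquad
    0\in Z_t^*\iff R_t^U\leq h-k_U .
  \end{equation*}
  \textup{(ii)} Such a $k_L$ exists whenever $c_1>1/P_0(\ell_1>1)$, and
  such a $k_U$ exists whenever $c_0>1/P_1(\ell_1<1)$.
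\end{thm}
\noindent Appendix 2 deduces this from Proposition \ref{prop:single}.

Theorem \ref{thm:main} is Theorem 1 of \citet{laugandy}, with two
points made precise. First, they place no restriction on $c_0$ and
$c_1$. Section \ref{sec:small} shows that the conclusion is false
whenever \eqref{eq:calibrate} has no positive solution, so Theorem
\ref{thm:main} covers every case in which it is true.

Second, their displayed definition of $B^j$ has $E_j$ in place of
$E_{1-j}$. We have followed their text, which describes $B^1$ as an
in-control and $B^0$ as an out-of-control run length. The displayed
version is easier. Under it, every admissible $Z$ has
$\mbf{C}^j(Z)\geq B^j(Z)\geq c_j$ by definition. By \eqref{eq:worst}
below and its mirror image, $Z^*$ attains both bounds once $E_0$ and
$E_1$ are exchanged in \eqref{eq:calibrate}, and (ii) holds with $P_0$
and $P_1$ exchanged by the same proof.

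\section{Upper Boundary and Thresholds}\label{sec:boundary}
This section concerns the scope of Theorem \ref{thm:main}. Nothing in
it is used in the proof.

\subsection{Signal Overlay}\label{sec:overlay}
Suppose that $h\leq k_L+k_U$. If $Z_t^*=\{0,1\}$, then
\begin{equation*}
  k_L\leq R_t^L\leq R_t^U\leq h-k_U\leq k_L .
\end{equation*}
Hence $R_t^L=k_L\in(0,h)$, and so $\log\ell_t=k_L-R^L_{t-1}$. This has
probability zero, because $\ell_t$ has no atoms and is independent of
$R_{t-1}^L$. Thus $Z^*$ almost surely gives at most one signal at a
time, and it also solves \eqref{eq:problem} within that smaller class.

If $h>k_L+k_U$, both signals can be on together, which
\citet{laugandy} call an overlay. Theorem \ref{thm:main} then counts
each signal whenever its own chart has reached its threshold, as their
proof does.

\subsection{Short Run Lengths}\label{sec:small}
Suppose that $E_0N_k^L=c_1$ has no solution $k>0$. We show that no
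$Z^*$ with $0<k_L\leq h$ solves \eqref{eq:problem}. The other equation
in \eqref{eq:calibrate} is treated symmetrically.

By Theorem \ref{thm:main}(ii), $c_1\leq1/P_0(\ell_1>1)$. As $\ell_1$
has no atoms, there is an $a\in[0,1]$ for which
$M=\inf\{t:\ell_t>a\}$ has $E_0M=\max(c_1,1)$. The process that signals
$1$ when $\ell_t>a$, and never signals $0$, meets both constraints and
has $\mbf{C}^1=E_1M$. Moreover $M\leq N$, where $N=N^L_{k_L}$, and
$\mbf{C}^1(Z^*)=E_1N$ by \eqref{eq:worst}. If $Z^*$ were optimal, each
event $\{M=t<N\}\in\mc{F}_t$ would be null under $P_1$, hence under
$P_0$. Then $E_0N=\max(c_1,1)$. Since $E_0N>1$, this gives $E_0N=c_1$,
a contradiction.

The competitor used here is a Shewhart chart, which is known to
replace Page's chart for such short run lengths
\citep[Section 1.2]{mous14}. In the normal example of the
introduction, Theorem \ref{thm:main}(ii) asks only that $c_0$ and
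$c_1$ exceed $1/\Phi(-1/2)\approx3.24$.

\section{Discussion}\label{sec:discussion}
The lower bound rests on the single line \eqref{eq:onestep}. An
approach through optimal stopping or Bayes rules has to construct a
value function, show that its stopping region is given by a threshold,
and adjust a multiplier or a prior until this threshold is the
prescribed one. Here the threshold is fixed at the outset, and the
part of the value function is played by an integral of the run length
function $b$. The functions involved are bounded, so competitors need
no truncation or randomization, even when $E_0T=\infty$.

Several ingredients are borrowed. The multiplicative form of the chart
and the monotonicity argument behind \eqref{eq:worst} come from
\citet{mous86}. The passage from signal processes to their first
signals is that of \citet{laugandy}. Verification by means of run
length functions is the method of the continuous-time papers cited in
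the introduction. Treating a conditional expected future payoff as the
state is familiar from dynamic contracts \citep{spear}, and the
pointwise comparison in \eqref{eq:onestep} is of Neyman--Pearson type.
What we believe to be new is the function $G$, and the observation that
the integrated first-step equation \eqref{eq:K} makes it work for
arbitrary $F_0$ and $F_1$.

The argument gives a little more than we have stated. Appendix 1 needs
only $F_0\neq F_1$ in place of the absence of atoms. Its equality case
also applies unchanged to Page's chart with a head start
$\log w\in[0,k)$ \citep{lucas}. That chart therefore maximizes $E_0T$
among stopping times with $\mbf{D}(T)\leq d$ and $E_1T\leq b(w)$.
Whether a similar function exists for dependent observations is a
question we leave open.

\appendix
\section*{Appendix 1}
\section*{Proof of Proposition \ref{prop:single}}
\paragraph{The run length function.}
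Put $A=e^k>1$. For $x\geq0$ let $Y_0=x$ and
$Y_t=\max(Y_{t-1},1)\,\ell_t$, and define
\begin{equation*}
  b(x)=E_1\inf\{t\geq0:Y_t\geq A\}.
\end{equation*}
If $x\leq1$ then $\max(Y_t,1)=\exp S_t^L$, so the passage time is $N$.
Hence $b=d$ on $[0,1]$. Also $b=0$ on $[A,\infty)$, and $b$ is
non-increasing because each $Y_t$ is non-decreasing in $x$.
Conditioning on $X_1$ gives
\begin{equation}\label{eq:firststep}
  b(x)=1+E_1b(x\ell_1)=1+E_0\{\ell_1b(x\ell_1)\},\qquad 1\leq x<A .
\end{equation}

For $v,w\geq0$ define
\begin{equation*}
  G(v)=\int_0^\infty\min\{v,b(x)\}\,dx,\qquad
  H(w)=\int_w^\infty b(x)\,dx .
\end{equation*}
Both take values in $[0,Ad]$. We have $G(0)=0$, and $G$ is strictly
increasing on $[0,d]$ because $b=d$ on $[0,1]$. Integrating
\eqref{eq:firststep} over $1\leq x<w$, where $w\in[1,A]$, gives by
Fubini's theorem
\begin{equation*}
  H(1)-H(w)=w-1+E_0H(\ell_1)-E_0H(w\ell_1).
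\end{equation*}
In other words, there is a constant $K$ such that
\begin{equation}\label{eq:K}
  E_0H(w\ell_1)=w+H(w)-K,\qquad 1\leq w\leq A .
\end{equation}

\paragraph{One observation.}
Splitting the integral that defines $G$ at $w$ shows that
\begin{equation}\label{eq:split}
  G(v)\leq wv+H(w),\qquad v,w\geq0 .
\end{equation}
Equality holds if $b\geq v$ on $[0,w)$ and $b\leq v$ on $(w,\infty)$;
we then say that $w$ \emph{matches} $v$. As $b$ is non-increasing,
every $w$ matches $b(w)$, and every $v\in[0,d]$ is matched by a point
of $[1,A]$, namely $\sup\{x\leq A:b(x)\geq v\}$.

Let $U\geq0$ be a function of $X_1$ such that $v=1+E_1U\leq d$, and
let $w\in[1,A]$ match $v$. Apply \eqref{eq:split} to the pair
$(U,w\ell_1)$, and then use $E_0(\ell_1U)=v-1$ and \eqref{eq:K}:
\begin{equation}\label{eq:onestep}
  E_0G(U)\leq wE_0(\ell_1U)+E_0H(w\ell_1)=wv+H(w)-K=G(v)-K .
\end{equation}
If $U=b(w\ell_1)$ for some $w\in[1,A)$, then $v=b(w)\leq d$ by
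\eqref{eq:firststep}. In that case $w$ matches $v$ and $w\ell_1$
matches $U$, so \eqref{eq:onestep} is an equality.

\paragraph{Summing over time.}
Let $V_t=E_1\{(T-t)^+\mid\mc{F}_t\}$, computed by integrating out
$X_{t+1},X_{t+2},\dots$. Then $V_0=E_1T$. By hypothesis $V_t\leq d$
almost surely under $P_1$, and hence under $P_0$. On $\{T\leq t\}$ we
have $V_t=V_{t+1}=0$. On $\{T>t\}$ we have
$V_t=1+E_1(V_{t+1}\mid\mc{F}_t)$, so we may hold $X_1,\dots,X_t$ fixed
and apply \eqref{eq:onestep} to $U=V_{t+1}$, viewed as a function of
$X_{t+1}$. Averaging over $X_1,\dots,X_t$ under $P_0$ gives
\begin{equation}\label{eq:telescope}
  K\,P_0(T>t)\leq E_0G(V_t)-E_0G(V_{t+1}),\qquad t\geq0 .
\end{equation}

Take first $T=N$. On $\{N>t\}$ the Markov property gives
$V_{t+1}=b(w\ell_{t+1})$ with $w=\exp S_t^L\in[1,A)$. Thus
$V_t=b(w)\leq d$ there, and \eqref{eq:telescope} holds with equality.
Since $E_0G(V_t)\leq Ad\,P_0(N>t)\to0$, summing over $t$ yields
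$K\,E_0N=G(d)$. In particular $K>0$.

For general $T$, summing \eqref{eq:telescope} and using $G\geq0$ yields
\begin{equation*}
  K\,E_0T\leq G(E_1T)\leq G(d)=K\,E_0N ,
\end{equation*}
and the second inequality is strict if $E_1T<d$. \hfill$\square$

\section*{Appendix 2}
\section*{Proof of Theorem \ref{thm:main}}
The process $h-R_t^U$ starts at $0$ and obeys \eqref{eq:chart} with
$1/\ell_t$ in place of $\ell_t$. It is therefore the lower chart for
the problem with $F_0$ and $F_1$ exchanged, and it suffices to treat
the signal $j=1$.

\paragraph{Run lengths of $Z^*$.}
Let $0<k_L\leq h$ and $N=N_{k_L}^L$. The recursion \eqref{eq:chart} is
non-decreasing in $R_{t-1}$. So for given $X_n,X_{n+1},\dots$, the wait
$\tau_n^1(Z^*)-n+1$ is longest when $R_{n-1}^L=0$. This event has
positive probability, as it contains $\{\ell_t<1\text{ for all }t<n\}$.
On it, the wait equals $N$ computed from $X_n,X_{n+1},\dots$, because a
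boundary at $h\geq k_L$ does not alter the first passage to $k_L$.
Hence, if $X_t\sim F_i$ for all $t\geq n$ under $P\in\mc{P}$,
\begin{equation}\label{eq:worst}
  \esssup E_P\{\tau_n^1(Z^*)-n+1\mid\mc{F}_{n-1}\}=E_iN .
\end{equation}

\paragraph{Part (i).}
By \eqref{eq:worst} and \eqref{eq:calibrate}, $\mbf{C}^1(Z^*)=E_1N=d$
and $B^1(Z^*)=E_0N=c_1$. Let $Z$ be any signal process with
$\mbf{C}^1(Z)<d$, and put $T=\tau_1^1(Z)$. Since
$(T-t)^+\leq\tau_{t+1}^1(Z)-t$ for all $t\geq0$, we have
$E_1T\leq\mbf{D}(T)\leq\mbf{C}^1(Z)<d$. Taking $n=1$ in the definition
of $B^1$ and applying Proposition \ref{prop:single},
\begin{equation*}
  B^1(Z)\leq E_0T<E_0N=c_1 ,
\end{equation*}
so $Z$ violates the constraint.

\paragraph{Part (ii).}
Fix $k>0$. The event $S_t^L=k$ requires $\log\ell_t=k-S_{t-1}^L$, and
so has probability zero. Hence, $P_0$-almost surely, $S^L$ is strictly
below $k$ before the finite time $N_k^L$ and strictly above $k$ at that
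time, and then $N_{k'}^L=N_k^L$ for all $k'$ close to $k$. By dominated
convergence, with bound $N_{k+1}^L$, the map $k\mapsto E_0N_k^L$ is
continuous. As $k\downarrow0$, $N_k^L$ decreases to
$\inf\{t:\ell_t>1\}$, whose mean is $1/P_0(\ell_1>1)$. As
$k\to\infty$, it increases to infinity. The intermediate value theorem
provides $k_L$. \hfill$\square$

\end{document}
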